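\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
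\newtheorem{real}{Realization}

\title{\LARGE \bf
Preparation of Arbitrary Finite-Dimensional Pure States\\ via Cascades with Operator-Valued Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many field channels a cascade needs, in the worst case, to have a given pure state of $n$ finite-dimensional nodes as its unique steady state. The cascade is lossless and time independent, it has no auxiliary systems, and its scattering matrices may have operator entries. Every pure state whose Schmidt ranks along the cascade are at most $D$ can be generated with $D^2$ channels, whatever $n$ is, and with $D^2-1$ channels if no node is unentangled. Both numbers are optimal. For $D\ge2$ and $n\ge D^8$, almost every matrix product state with bond dimension $D$ and site-dependent tensors needs $D^2-1$ channels, and inserting unentangled nodes raises this number to $D^2$. For $d$-level nodes, $dD^2$ channels give a convergence time linear in $n$ at fixed photon flux. As an example, the GHZ state of four or more qubits is shown to need exactly two channels.
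\end{abstract}

\section{INTRODUCTION}
Entangled states of distant systems are a basic resource for quantum communication and distributed quantum computation. Many of the most useful ones are states of finite-dimensional systems, such as Greenberger--Horne--Zeilinger (GHZ) states, W states and linear cluster states. When the systems are arranged on a line, these states have a common feature. Their Schmidt rank across every cut is at most a number $D$ that does not grow with the length of the line. Such states are the matrix product states of bond dimension $D$~\cite{PVWC07}. If the systems have been initialized, one pass of a $D$-dimensional carrier along the line is enough to prepare them~\cite{SSVCW05}.

Reservoir engineering removes the need for initialization and timing. One designs a Hamiltonian $H$ and coupling operators $L_1,\dots,L_m$ so that every solution of
\begin{align}\label{MME}
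\frac{d\rho}{dt}=\cL\rho=-i[H,\rho]+\sum_{a=1}^{m}\Big(L_a\rho L_a^{\dagger}-\tfrac12\{L_a^{\dagger}L_a,\rho\}\Big)
\end{align}
converges to the target. The difficulty lies in the constraints on these operators. With {\it quasi-local} couplings~\cite{KBDKMZ08}, injective matrix product states can be generated~\cite{VWC09}, even in logarithmic time~\cite{BSCT26}. Such schemes act jointly on neighboring systems, and quasi-local dissipation alone cannot generate GHZ states~\cite{TV12}.

For distant systems the natural constraint is the {\it cascade connection}~\cite{G93,C93,GJ09}, in which traveling fields visit the nodes one after another. Ma, Woolley, Petersen and Yamamoto~\cite{MWPY14,MWPY18} proved that a cascade of $n$ oscillators with $n$ field channels can generate every $n$-mode pure Gaussian state, and they observed that fewer channels sometimes suffice. Less is known beyond Gaussian states. Two-party pure steady states are described by the coherent quantum absorber of Stannigel, Rabl and Zoller~\cite{SRZ12} and its generalization by Tsang~\cite{T24}. For more parties, particular families of states have been found~\cite{SRZ12,PRDZ15,AZMR23} and recently observed with four qubits~\cite{YSJM26}. We know of no earlier result that says which multipartite states a cascade can generate, or how many channels it needs.

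This paper answers both questions, the second in the worst case and generically, for exact generation by lossless cascades of finite-dimensional nodes without auxiliary systems. We use the general node model of~\cite{GJ09}, whose scattering matrix may have operator entries, as in the coherent feedback networks of~\cite{KNPM10}. This freedom is already indispensable for GHZ states (Section~\ref{example}). Our result is that every pure state with Schmidt ranks at most $D$ can be generated with $D^2$ channels, and with $D^2-1$ channels if no node is unentangled (Theorem~\ref{upper}). For long chains neither number can be lowered, and $D^2-1$ is the exact requirement of almost every matrix product state (Theorem~\ref{lower}). A photon that autonomously stabilizes such a state must therefore carry about twice as many qubits as a carrier that prepares it once. For $d$-level nodes, $dD^2$ channels give in addition a relaxation rate that depends neither on the state nor on $n$ (Theorem~\ref{fast}).

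The upper and lower bounds come from one observation. A cascade with a pure steady state induces a master equation on the Schmidt space of every cut, and the transfer maps of the state intertwine these equations. The number of channels bounds the number of coupling operators in each of them.

\textit{Notation:} All Hilbert spaces are finite dimensional, and inner products are linear in the second argument. Identity factors are omitted and tensor factors are reordered as needed. For $\alpha\in\cA$ and $v\in\cA\otimes\cH$, the partial inner product is $\bra{\alpha}v\in\cH$. The conjugate space of $\cA$ is $\bar\cA$. The map $\rho\mapsto(\tr\rho)Z$ is written $Z\tr$. The Pauli matrices are $\sigma^x,\sigma^y,\sigma^z$.

\section{Preliminaries}
This section describes the Schmidt spaces of a pure state, recalls some facts on master equations, and introduces the cascade model.

\subsection{Pure States and Their Schmidt Spaces}
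Consider $n$ nodes with Hilbert spaces $\cH_k$ of dimensions $d_k\ge2$, and a unit vector $\psi\in\cH_1\otimes\cdots\otimes\cH_n$. Let $\rho_k$ be the reduced state of the first $k$ nodes. Its support $\cA_k$ is the {\it Schmidt space} of cut $k$, and $D_k=\dim\cA_k$ is the Schmidt rank. We put $\cA_0=\C$, and we have $\cA_n=\C\psi$. Since $\rho_{k-1}$ is a partial trace of $\rho_k$,
\begin{align*}
\cA_k\subseteq\cA_{k-1}\otimes\cH_k .
\end{align*}
The partial trace over $\cH_k$ therefore sends operators on $\cA_k$ to operators on $\cA_{k-1}$. This is the {\it transfer map} $T_k$, and $T_k\rho_k=\rho_{k-1}$. A node is {\it unentangled} if its own reduced state is pure.

\subsection{Master Equations}
Let $L=(L_1,\dots,L_m)^{\top}:\cH\to\C^m\otimes\cH$ and $K=-iH-\frac12L^{\dagger}L$. Giving $H$ is the same as giving a $K$ with $K+K^{\dagger}+L^{\dagger}L=0$. We collect these operators into the $m$-channel {\it column}
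\begin{align*}
\Lambda=(\Lambda_0,\dots,\Lambda_{m+1})^{\top}=(I,L_1,\dots,L_m,K)^{\top}.
\end{align*}
Its generator~\eqref{MME} is $\cL\rho=K\rho+\rho K^{\dagger}+\sum_aL_a\rho L_a^{\dagger}$. A subspace is {\it invariant} if every component of $\Lambda$ maps it into itself. The column then restricts to a column on that subspace.

\begin{lem}[\protect{\cite{BN08,TV09}}]\label{inv}
The support of a steady state is invariant, and every nonzero invariant subspace supports a steady state. If $\cP$ is invariant and $\cP^{\perp}$ contains no nonzero invariant subspace, then $\cP$ is {\it attractive}: its population tends to $1$ from every initial state.
\end{lem}

Let $F_0=I/\sqrt D,F_1,\dots,F_{D^2-1}$ be an orthonormal basis of Hermitian $D\times D$ matrices. Every linear map $\cL$ on $D\times D$ matrices has a unique expansion $\cL\rho=\sum_{a,b}c_{ab}F_a\rho F_b$. Put $C(\cL)=[c_{ab}]_{a,b\ge1}$. Let $\fg$ be the real vector space of maps that send Hermitian matrices to traceless Hermitian matrices. Its dimension is $D^4-D^2$.

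\begin{lem}[\protect{\cite{GKS76}}]\label{gks}
For every $\cL\in\fg$ the matrix $C(\cL)$ is Hermitian, and there is a Hermitian $H$ such that
\begin{align*}
\cL\rho=-i[H,\rho]+\sum_{a,b\ge1}c_{ab}\Big(F_a\rho F_b-\tfrac12\{F_bF_a,\rho\}\Big).
\end{align*}
\end{lem}

If $C(\cL)\ge0$, diagonalizing it gives a column for $\cL$ with $\rank C(\cL)$ channels. Conversely, expanding the $L_a$ in the basis shows that the generator of any column has $C(\cL)\ge0$ and
\begin{align}\label{rank}
\rank C(\cL)=\dim\spn\{I,L_1,\dots,L_m\}-1 .
\end{align}
We call a column {\it full} if $I,L_1,\dots,L_m$ span all operators, that is, if $C(\cL)$ is nonsingular. Finally, $C(\id)=0$, and the identity $\sum_bF_b\rho F_b=(\tr\rho)I$ gives
\begin{align}\label{Ctr}
C(Z\tr)=[\tr(F_aZF_b)]_{a,b\ge1}.
\end{align}

\subsection{Cascades of Finite-Dimensional Systems}
A node with $m$ channels is a triple $G=(S,L,H)$, where $S$ is a unitary operator on $\C^m\otimes\cH$~\cite{GJ09}. If $G'$ receives the output of $G$, the cascade $G'\lhd G$ has scattering matrix $S'S$, and its operators $L$ and $K$ are
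\begin{align}\label{series}
L'+S'L,\qquad K+K'-L'^{\dagger}S'L .
\end{align}
We consider cascades $G_n\lhd\cdots\lhd G_1$ with vacuum input in which $G_k$ acts on $\cH_k$ only. Such a cascade {\it generates} $\psi$ if every solution of its master equation converges to $\ket\psi\bra\psi$. By Lemma~\ref{inv}, this means that $\ket\psi\bra\psi$ is the only steady state. We write $m(\psi)$ for the least number of channels of a cascade that generates $\psi$.

It is convenient to use Belavkin's matrix representation~\cite{B92}. Equip $\cK=\cH\oplus(\C^m\otimes\cH)\oplus\cH=\C^{m+2}\otimes\cH$ with the nondegenerate indefinite Hermitian form
\begin{align*}
[(h,x,y),(h',x',y')]=\langle h,y'\rangle+\langle x,x'\rangle+\langle y,h'\rangle ,
\end{align*}
and let $\cY=\{(0,0,y):y\in\cH\}$. To a node we attach
\begin{align}\label{belavkin}
g=\begin{bmatrix} I&0&0\\ L&S&0\\ K&-L^{\dagger}S&I\end{bmatrix}.
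\end{align}
These matrices are exactly the linear maps of $\cK$ that preserve the form and fix $\cY$ pointwise. Indeed, such a map has the last column shown in~\eqref{belavkin}, and pairing with $\cY$ gives the first row. Preservation of the form then says that $S^{\dagger}S=I$, that $K+K^{\dagger}+L^{\dagger}L=0$, and that the remaining block is $-L^{\dagger}S$.

By~\eqref{series}, placing the node $g$ after a system with column $\Lambda$ gives the column $g\Lambda$. For any column and any operator $X$,
\begin{align}\label{form}
[\Lambda w,X\Lambda v]=\tr\big(X\,\cL(\ket v\bra w)\big).
\end{align}
An operator $X$ on the upstream system commutes with $g$, so replacing $\Lambda$ by $g\Lambda$ does not change the left side. This is {\it causality}: the reduced state of the first $k$ nodes obeys the master equation of $G_k\lhd\cdots\lhd G_1$.

\section{Main Results}
We first relate cascades to master equations on the Schmidt spaces and use this relation to generate an arbitrary pure state. We then show that the resulting number of channels is optimal. Lastly, we give an explicit cascade with a bound on its convergence time.

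\subsection{Generation with $D^2$ Channels}

\begin{lem}\label{nec}
Suppose that a cascade with $m$ channels generates $\psi$. Then $\rho_k$ is the only steady state of the first $k$ nodes, and their column restricts to an $m$-channel column on $\cA_k$. The generator $\cL_k$ of the restricted column is injective on traceless operators, and
\begin{align}\label{intertwine}
T_k\cL_k=\cL_{k-1}T_k,\qquad k=1,\dots,n,
\end{align}
where $\cL_0=0$.
\end{lem}
\begin{proof}
By causality the first $k$ nodes converge to $\rho_k$ from every initial state. So $\cA_k$ is invariant by Lemma~\ref{inv}. By linearity $e^{t\cL_k}X\to0$ for traceless $X$, which gives injectivity. Equation~\eqref{intertwine} is causality restricted to $\cA_k$.
\end{proof}

The next lemma is the converse for one node. Part~(a) extends to subspaces the normal form of semicausal generators due to Hasen\"ohrl and Caro~\cite{HC22}, whose counterpart for channels is in~\cite{ESW02}. For $\dim\cP=1$ it gives a coherent absorber~\cite{SRZ12,T24}. Part~(b) shows that attractivity can be obtained without further channels.

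\begin{lem}\label{node}
Let $\cP\subseteq\cA\otimes\cH$ be a nonzero subspace with orthogonal complement $\cQ$. Let $\Lambda$ and $\Lambda'$ be $m$-channel columns on $\cA$ and $\cP$ whose generators satisfy $\tr_{\cH}\cL'\rho=\cL\tr_{\cH}\rho$ for all operators $\rho$ on $\cP$.

(a) There is a node $g$ on $\cH$ with $g\Lambda v=\Lambda'v$ for all $v\in\cP$.

(b) Suppose that $\Lambda$ and $\Lambda'$ are full. Suppose also that $(\dim\cP)^2\le m$, or that $\cP$ is not of the form $\cA\otimes h$ with $h\in\cH$. Then $g$ can be chosen so that $\cQ$ contains no nonzero subspace invariant for $g\Lambda$.
\end{lem}
\begin{proof}
(a) Define linear maps $z:\bar\cA\otimes(\cA\otimes\cH)\to\cK$ and $z':\bar\cA\otimes\cP\to\cK$ by
\begin{align*}
z(\bar\alpha\otimes v)=\bra\alpha\Lambda v,\qquad z'(\bar\alpha\otimes v)=\bra\alpha\Lambda'v .
\end{align*}
For $v,w\in\cP$, equation~\eqref{form} with $X=\ket\beta\bra\alpha$ gives
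\begin{align*}
[z(\bar\beta\otimes w),z(\bar\alpha\otimes v)]&=\bra\alpha\cL(\tr_{\cH}\ket v\bra w)\ket\beta,\\
[z'(\bar\beta\otimes w),z'(\bar\alpha\otimes v)]&=\bra\alpha\tr_{\cH}\cL'(\ket v\bra w)\ket\beta .
\end{align*}
These are equal by hypothesis. Moreover, $z(u)$ and $z'(u)$ have the same first component, so they pair equally with $\cY$. Put
\begin{align*}
\cZ=z(\bar\cA\otimes\cP)+\cY,\qquad \cZ'=z'(\bar\cA\otimes\cP)+\cY .
\end{align*}
The correspondence
\begin{align}\label{corr}
z(u)+\eta\ \longmapsto\ z'(u)+\eta,\qquad u\in\bar\cA\otimes\cP,\ \eta\in\cY,
\end{align}
thus preserves the form.

We check that it is a well-defined map. Let $z(u)+\eta=0$ and put $\zeta=z'(u)+\eta$. Then $[\cZ',\zeta]=0$. Pairing $\zeta$ with $\cY$ and then with itself shows that $\zeta=(0,0,y)$. Pairing it with the range of $z'$ shows that $y$ is orthogonal to
\begin{align*}
\cH^0=\spn\{\bra\alpha v:\alpha\in\cA,\ v\in\cP\}.
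\end{align*}
But $\cP\subseteq\cA\otimes\cH^0$, so all components of $\zeta=z'(u)-z(u)$ lie in $\cH^0$. Hence $\zeta=0$. The same argument with $z$ and $z'$ exchanged shows that~\eqref{corr} is injective.

Witt's theorem~\cite{T92} states that a form-preserving linear bijection between two subspaces of a nondegenerate Hermitian space extends to a form-preserving bijection of the whole space. Let $g_0$ be such an extension of~\eqref{corr}. It fixes $\cY$ pointwise, so it is a node, and it satisfies~(a).

(b) Let $\cZ''=\{\zeta\in\cK:[\cZ',\zeta]=0\}$, and let $\fB$ be the set of linear maps $X$ of $\cK$ with $X\cZ'=0$ and $X\cK\subseteq\cZ''$. This complex vector space is closed under products and under the adjoint $X\mapsto X^{\star}$ defined by the form. For $X\in\fB$ put
\begin{align*}
\Gamma_X=(I+X)g_0\Lambda .
\end{align*}
This is a list of $m+2$ operators on $\cA\otimes\cH$ that agrees with $\Lambda'$ on $\cP$. Call $X$ {\it good} if no nonzero subspace of $\cQ$ is invariant under all of them. We first find a good $X$ without requiring $(I+X)g_0$ to be a node, and then restore this requirement.

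{\it Step 1. There is $e=(e_0,\dots,e_m,0)\in\C^{m+2}$ such that $e\otimes h\in\cZ'$ only for $h=0$.}

Suppose first that $\sum_{a=0}^mc_a\Lambda'_a=0$ for some $c\neq0$. Then $\sum_{a=0}^mc_a\zeta_a=0$ for all $\zeta\in\cZ'$, and $e_a=\bar c_a$ works.

Otherwise $\Lambda'_0,\dots,\Lambda'_m$ form a basis of the operators on $\cP$. Then $(\dim\cP)^2=m+1$, and $\dim\cA\le\dim\cP$ because $\Lambda$ is full. Take $e_a=\tr\Lambda'_a$. Let $\{v_i\}$ be an orthonormal basis of $\cP$, and suppose that $e\otimes h\in z'(\sum_i\bar\alpha_i\otimes v_i)+\cY$ with $h\ne0$. By linearity,
\begin{align*}
\sum_i\bra{\alpha_i}Fv_i=(\tr F)\,h
\end{align*}
for every operator $F$ on $\cP$. Taking $F=\ket{v_j}\bra{v_i}$ gives $\bra{\alpha_i}v_j=\delta_{ij}h$. So the $\alpha_i$ are linearly independent, and hence form a basis of $\cA$. It follows that $\cP=\cA\otimes h$, which is excluded.

{\it Step 2. A good $X$ exists.}

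Define $\pi:\cK\to\cH$ by $\langle h,\pi\zeta\rangle=[e\otimes h,\zeta]$. The vector $\pi\zeta$ is a fixed linear combination of the components of $\zeta$. If $h$ is orthogonal to $\pi\cZ''$, then $e\otimes h\in\cZ'$ by nondegeneracy, so $h=0$. Hence $\pi\cZ''=\cH$.

Since $\Lambda$ is full, $z(u)\in\cY$ implies $u=0$. Therefore $g_0z$ is injective on $\bar\cA\otimes\cQ$, and the image of this space meets $\cZ'=g_0\cZ$ only in $0$. We may thus prescribe $X\in\fB$ on this image to be any linear map into $\cZ''$. Given a linear map $R:\cQ\to\cA\otimes\cH$, choose $X$ so that
\begin{align*}
\pi Xg_0z(\bar\alpha\otimes q)=\bra\alpha Rq-\pi g_0z(\bar\alpha\otimes q)
\end{align*}
for all $\alpha\in\cA$ and $q\in\cQ$. The operator $\pi\Gamma_X$, a linear combination of the components of $\Gamma_X$, then equals $R$ on $\cQ$.

Take a basis $q_1,\dots,q_r$ of $\cQ$ and a nonzero $q_0\in\cP$, and let $Rq_j=q_{j-1}$. If $j$ is the smallest index that occurs in a nonzero $q\in\cQ$, then $(\pi\Gamma_X)^jq\notin\cQ$. So $X$ is good.

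{\it Step 3. A good $X$ can be chosen so that $I+X$ preserves the form.}

Let $\Pi$ project onto $\cP$. The largest subspace of $\cQ$ invariant under $\Gamma_X$ is the common kernel of the operators $\Pi w$, where $w$ runs over the products of at most $\dim\cQ$ components of $\Gamma_X$. So $X$ is good exactly when the matrix obtained by stacking these operators has full column rank. By Step~2, one of its maximal minors is a nonzero polynomial $p$ on $\fB$.

The holomorphic map $W\mapsto e^W-I$ sends $\fB$ into itself and is invertible near $0$. Hence $p(e^W-I)$ is a nonzero entire function on $\fB$. Since $\fB$ is the complexification of $\{W\in\fB:W^{\star}=-W\}$, this function is nonzero at some $W$ with $W^{\star}=-W$. Then $e^W$ preserves the form and fixes $\cZ'\supseteq\cY$ pointwise. So $g=e^Wg_0$ is a node with both required properties.
\end{proof}

\begin{thm}\label{upper}
Let $\psi$ be a pure state of $n$ finite-dimensional nodes with $D_k\le D$ for all $k$. Then $m(\psi)\le D^2$. If no node is unentangled, then $m(\psi)\le D^2-1$.
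\end{thm}
\begin{proof}
Let $m$ be the stated bound. On $\cA_k$ consider
\begin{align}\label{replace}
\cL_k=\rho_k\tr-\,\id .
\end{align}
These maps satisfy~\eqref{intertwine}, because $T_k$ preserves the trace and $T_k\rho_k=\rho_{k-1}$. By~\eqref{Ctr}, the matrix $C(\cL_k)$ is positive definite. So $\cL_k$ is the generator of a full column with $D_k^2-1$ channels. Adding zero coupling operators gives a full $m$-channel column $\Lambda^{(k)}$. When $D_k=1$ we take $\Lambda^{(k)}=(1,0,\dots,0)^{\top}$.

Apply Lemma~\ref{node} to $\cA_k\subseteq\cA_{k-1}\otimes\cH_k$ and the columns $\Lambda^{(k-1)}$, $\Lambda^{(k)}$. Part~(b) applies: either $D_k^2\le m$, or no node is unentangled and so $\cA_k\neq\cA_{k-1}\otimes h$. Let $G_k$ be the resulting node.

We show by induction that the column of $G_k\lhd\cdots\lhd G_1$ restricts to $\Lambda^{(k)}$ on $\cA_k$, and that $\cA_k$ is attractive. The first assertion follows from part~(a). For the second, suppose that $\cA_k^{\perp}$ contains a nonzero invariant subspace, and let $\tau$ be a steady state supported there. By causality and the attractivity of $\cA_{k-1}$, the support of $\tau$ lies in $\cA_{k-1}\otimes\cH_k$. This support is invariant and orthogonal to $\cA_k$, contrary to part~(b). So $\cA_k$ is attractive by Lemma~\ref{inv}. For $k=n$ this says that the cascade generates $\psi$.
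\end{proof}

\subsection{Optimality of the Number of Channels}
Other solutions of~\eqref{intertwine} might need fewer coupling operators than~\eqref{replace}. We now show that for almost every long chain they do not.

Fix $d\ge2$ and $D\ge2$, and put $D_k=\min\{d^k,D,d^{n-k}\}$. Draw isometries $V_k:\C^{D_k}\to\C^{D_{k-1}}\otimes\C^d$ independently from the unitarily invariant distributions. Define
\begin{align}\label{mps}
W_0=1,\quad W_k=(W_{k-1}\otimes I)V_k,\quad \psi=W_n(1).
\end{align}
This is a random matrix product state of bond dimension $D$.

\begin{thm}\label{lower}
Let $d\ge2$, $D\ge2$ and $n\ge D^8$. With probability one, the state~\eqref{mps} has Schmidt ranks $D_k$ and the following properties.

(a) $m(\psi)=D^2-1$.

(b) The state $\tilde\psi$ obtained by inserting, after each node, a $d$-level node in a fixed pure state $h$ has $m(\tilde\psi)=D^2$.
\end{thm}

In particular, the largest value of $m(\psi)$ over all chains with Schmidt ranks at most $D$ is exactly $D^2$, even for qubits.

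The proof uses one more lemma. Let $N=\dim\fg=D^4-D^2$. Let $\Omega$ be the set of $N$-tuples of isometries $\C^D\to\C^D\otimes\C^d$. It is a connected, smooth, real algebraic set. An isometry $V$ defines the channel $\rho\mapsto\tr_{\C^d}V\rho V^{\dagger}$, and we write $T_\omega$ for the product of the $N$ channels defined by $\omega\in\Omega$. Let $\fE$ be the set of $\cL\in\fg$ that satisfy $C(\cL)\ge0$ and are injective on traceless matrices. This set is nonempty and semialgebraic.

\begin{lem}\label{generic}
For each $\cL\in\fE$, the set of $\omega\in\Omega$ such that $T_\omega$ is singular or $\det C(T_\omega^{-1}\cL T_\omega)=0$ is algebraic of dimension less than $\dim\Omega$.
\end{lem}
\begin{proof}
The set is given by $q(T_\omega)=0$, where
\begin{align*}
q(T)=\det T\cdot\det C\big(\adj(T)\,\cL\,T\big)
\end{align*}
is a polynomial on the affine space $\id+\fg$. Since $\Omega$ is a connected analytic manifold, it suffices to find one $\omega$ with $q(T_\omega)\ne0$. We show that the maps $T_\omega$ cover a nonempty open subset of $\id+\fg$, and that $q$ is not identically zero.

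Put $\cD_E\rho=E\rho E^{\dagger}-\frac12\{E^{\dagger}E,\rho\}$. For Hermitian $H$ we have $\cD_{I-iH}-\cD_H=-i[H,\cdot\,]$. So by Lemma~\ref{gks} the maps $\cD_E$ span $\fg$. Choose a basis $\cD_{E_1},\dots,\cD_{E_N}$, and for small real $\varepsilon$ define
\begin{align*}
\Theta_j(\varepsilon)\rho=(I-\varepsilon E_j^{\dagger}E_j)^{\frac12}\rho\,(I-\varepsilon E_j^{\dagger}E_j)^{\frac12}+\varepsilon E_j\rho E_j^{\dagger}.
\end{align*}
The product $\Theta_1(\varepsilon_1)\cdots\Theta_N(\varepsilon_N)$ lies in $\id+\fg$ and has partial derivatives $\cD_{E_j}$ at the origin. It is therefore a local diffeomorphism, and it maps a small open box $(0,\delta)^N$ onto an open set. On this box each factor is a channel with two Kraus operators, so the product is some $T_\omega$.

Next let $X$ be traceless and Hermitian, and put $T=\id+X\tr$. Then $T^{-1}=\id-X\tr$ and
\begin{align*}
T^{-1}\cL T=\cL+Z\tr,\qquad Z=\cL X .
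\end{align*}
Since $\cL\in\fE$, every traceless Hermitian $Z$ occurs. It remains to choose $Z$ so that $C(\cL)+C(Z\tr)$ is nonsingular.

Let $D\ge3$ and $Z_0=\diag(1,\dots,1,1-D)$. By~\eqref{Ctr}, a null vector of $C(Z_0\tr)$ is a traceless matrix $F$ with $Z_0F\in\C I$. Such an $F$ is a multiple of $Z_0^{-1}$, whose trace $D-1-1/(D-1)$ is not zero. So $C(Z_0\tr)$ is nonsingular, and $Z=sZ_0$ works for large $s$.

Let $D=2$, with the $F_a$ proportional to the Pauli matrices. By~\eqref{Ctr}, $C(Z\tr)$ runs over all imaginary antisymmetric $3\times3$ matrices. So $C(\cL)+C(Z\tr)=R+iA$, where $R$ is the real part of $C(\cL)$ and $A$ is an arbitrary real antisymmetric matrix. If $w$ is the axial vector of $A$, then
\begin{align*}
\det(R+iA)=\det R-w^{\top}Rw .
\end{align*}
This vanishes for all $w$ only if $R=0$. Positivity would then give $C(\cL)=0$, so $\cL$ would be a commutator. A commutator is not injective on traceless matrices.
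\end{proof}

\begin{proof}[Theorem~\ref{lower}]
We can write $V_k=\Xi(\Xi^{\dagger}\Xi)^{-1/2}$, where $\Xi$ is a complex Gaussian matrix made of $d$ blocks of size $D_{k-1}\times D_k$. Since $dD_k\ge D_{k-1}$, the ranges of the blocks almost surely span $\C^{D_{k-1}}$. The channel of $V_k$ then preserves positive definiteness. Downward induction on $k$ shows that $\cA_k$ is the range of $W_k$, and $W_k$ identifies $T_k$ with the channel of $V_k$. Since $D_{k-1}D_k\ge2$, the blocks are almost surely not all proportional, so no node is unentangled. Theorem~\ref{upper} now gives $m(\psi)\le D^2-1$ and $m(\tilde\psi)\le D^2$.

(a) Let $r=\lceil\log_dD\rceil$, so that $D_k=D$ for $r\le k\le n-r$. We have $N(N+1)\le D^8-D^4\le n-2r$. Hence the cuts
\begin{align*}
k_i=r+iN,\qquad i=0,\dots,N+1,
\end{align*}
lie in this range. Let $\omega_i\in\Omega$ list the isometries between the cuts $k_{i-1}$ and $k_i$.

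Let $\Sigma$ be the set of tuples $(\cL^{(0)},\omega_1,\dots,\omega_{N+1})$ in $\fE\times\Omega^{N+1}$ such that, for $i=1,\dots,N+1$, the map $T_{\omega_i}$ is invertible and $\cL^{(i)}=T_{\omega_i}^{-1}\cL^{(i-1)}T_{\omega_i}$ satisfies
\begin{align*}
\cL^{(i)}\in\fE,\qquad\det C(\cL^{(i)})=0 .
\end{align*}
This set is semialgebraic. By Lemma~\ref{generic}, once $\cL^{(0)},\omega_1,\dots,\omega_{i-1}$ are fixed, the admissible $\omega_i$ form a set of dimension at most $\dim\Omega-1$. Under a projection, the dimension of a semialgebraic set is at least that of its image, and exceeds it by at most the largest dimension of a fiber~\cite{BCR98}. Therefore
\begin{align*}
\dim\Sigma\le N+(N+1)(\dim\Omega-1)<\dim\Omega^{N+1},
\end{align*}
and the image of $\Sigma$ in $\Omega^{N+1}$ has measure zero.

Almost surely, then, $(\omega_1,\dots,\omega_{N+1})$ lies outside this image and all $T_{\omega_i}$ are invertible. Consider any cascade that generates $\psi$. By Lemma~\ref{nec}, $\cL_{k_i}\in\fE$ and $T_{\omega_i}\cL_{k_i}=\cL_{k_{i-1}}T_{\omega_i}$. Hence $C(\cL_{k_i})$ is nonsingular for some $i$, and~\eqref{rank} gives $m\ge D^2-1$.

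(b) Under the identification $\cA_k\otimes h\cong\cA_k$, the transfer map of an inserted node is the identity. The argument of~(a) thus applies to any cascade that generates $\tilde\psi$. It gives $m\ge D^2-1$, and an original node $k$ with $D_k=D$ after which the restricted column $(I,M_1,\dots,M_m,K_0)^{\top}$ is full.

Suppose that $m=D^2-1$. Then $I,M_1,\dots,M_m$ are linearly independent. Let $S,L,K$ belong to the inserted node that comes next. By~\eqref{series}, the cascade up to that node acts on $\cA_k\otimes\C^d$ through
\begin{align*}
&I\otimes L_a+\textstyle\sum_bM_b\otimes S_{ab},\qquad a=1,\dots,m,\\
&K_0\otimes I+I\otimes K-\textstyle\sum_bM_b\otimes(L^{\dagger}S)_b .
\end{align*}
These operators preserve $\cA_k\otimes h$ by Lemma~\ref{nec}, and so does $K_0\otimes I$. By linear independence, each of $L_a$, $S_{ab}$, $K$ and $(L^{\dagger}S)_b$ preserves $\C h$.

As $S$ is unitary, $S^{\dagger}$ preserves $\C^m\otimes h$ too. From $L^{\dagger}=(L^{\dagger}S)S^{\dagger}$ and $K^{\dagger}=-K-L^{\dagger}L$, it follows that $L_a^{\dagger}$ and $K^{\dagger}$ preserve $\C h$. All operators of the node therefore commute with $\ket h\bra h$, so $\cA_k\otimes h^{\perp}$ is invariant. It supports a second steady state, contrary to Lemma~\ref{nec}. Hence $m\ge D^2$.
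\end{proof}

\begin{rmk}
The lower bound in~(a) uses only the Schmidt spaces and transfer maps. It is unchanged if the nodes have extra levels that $\psi$ does not populate. It also holds if each node has private vacuum channels in addition to the $m$ shared ones. At cut $k$, a private channel of a downstream node has zero coupling operator. A private channel of an upstream node has a coupling operator with $\psi$ as an eigenvector, which therefore acts on $\cA_k$ as a scalar. Neither contributes to~\eqref{rank}.
\end{rmk}

\subsection{Generation in Linear Time}
Theorem~\ref{upper} gives no convergence rate. For $d$-level nodes, at most $d$ times as many channels give an explicit cascade with a uniform rate. In it, each photon removes the old state by sequential disentangling~\cite{C10} while it lays down a new copy by sequential generation~\cite{SSVCW05}.

\begin{thm}\label{fast}
Let $\psi$ be a pure state of $n$ finite-dimensional nodes, and let $\gamma>0$. There is a cascade with $m=\max_kd_kD_{k-1}D_k$ channels and photon flux $L^{\dagger}L=\gamma I$ such that, for every state $\rho$,
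\begin{align}\label{rate}
\tfrac12\big\|e^{t\cL}\rho-\ket\psi\bra\psi\big\|_1\le2^ne^{-\gamma t/2}.
\end{align}
Every nonzero eigenvalue of $\cL$ equals $-\gamma$.
\end{thm}
\begin{proof}
Let $\cB_k$ be the support of the reduced state of nodes $k+1,\dots,n$, with $\cB_0=\C\psi$ and $\cB_n=\C$. Then $\dim\cB_k=D_k$ and $\cB_{k-1}\subseteq\cH_k\otimes\cB_k$. Put $\cJ_0=\C$ and $\cJ_k=\cA_{k-1}\otimes\cH_k$, so that $\cA_k\subseteq\cJ_k$. Choose isometries $\iota_k:\cJ_k\otimes\cB_k\to\C^m$.

Let $\{\ket s\}$ be an orthonormal basis of $\cH_k$. For $a\in\cA_{k-1}$, $h\in\cH_k$ and $b=\sum_s\ket s\otimes b_s\in\cB_{k-1}$, define
\begin{align}\label{Sk}
S_k\big(\iota_{k-1}(a\otimes b)\otimes h\big)=\sum_s\iota_k\big((a\otimes h)\otimes b_s\big)\otimes\ket s .
\end{align}
This map preserves inner products, so it extends to a unitary $S_k$ on $\C^m\otimes\cH_k$. Let $e=\iota_0(1\otimes\psi)$. For a vector $v$ of the first $k$ nodes, put $U_kv=S_k\cdots S_1(e\otimes v)$, and let $\Phi_k\rho=\tr_{\C^m}U_k\rho U_k^{\dagger}$. The nodes are
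\begin{align*}
G_1=(S_1,\sqrt\gamma\,U_1,0),\qquad G_k=(S_k,0,0),\quad k\ge2 .
\end{align*}
By~\eqref{series}, the cascade has $L=\sqrt\gamma\,U_n$ and $K=-\gamma I/2$. Hence $\cL=\gamma(\Phi_n-\id)$.

Write $\psi=\sum_x\ket x\otimes\psi_x$, where $x$ runs over the product basis of the first $k$ nodes and $\psi_x\in\cB_k$. Induction on $k$ using~\eqref{Sk} gives
\begin{align*}
U_kv=\sum_x\iota_k(v\otimes\psi_x)\otimes\ket x,\qquad v\in\cJ_k .
\end{align*}
So $\Phi_k$ sends every state supported on $\cJ_k$ to $\rho_k$. The map $\Phi_n$ acts on the reduced state of the first $k$ nodes as $\Phi_k$. If the first $k-1$ nodes are in the state $\rho_{k-1}$, then the first $k$ nodes are supported on $\cJ_k$, and one application of $\Phi_n$ puts them in the state $\rho_k$. It follows that
\begin{align}\label{deadbeat}
\Phi_n^{\,j}=\ket\psi\bra\psi\tr,\qquad j\ge n .
\end{align}
The eigenvalues of $\Phi_n$ are thus $0$ and $1$, which gives those of $\cL$. Expanding $e^{t\cL}$ in powers of $\Phi_n$, the left side of~\eqref{rate} is at most
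\begin{align*}
e^{-\gamma t}\sum_{j<n}\frac{(\gamma t)^j}{j!}\le e^{-\gamma t}\sum_{j\ge0}2^{n-j}\frac{(\gamma t)^j}{j!}=2^ne^{-\gamma t/2}.
\end{align*}
\end{proof}

\begin{rmk}
For fixed $m$ and $\gamma$, a time linear in $n$ cannot be avoided. If $L^{\dagger}L\le\gamma I$, then $\cL I\le\sum_aL_aL_a^{\dagger}\le m\gamma I$, and so $e^{t\cL}I\le e^{m\gamma t}I$. Starting from the maximally mixed state, the population of $\psi$ is then at most $2^{-n}e^{m\gamma t}$.
\end{rmk}

\begin{rmk}
The rate in Theorem~\ref{fast} does not depend on the Schmidt coefficients. By contrast, coupling operators that are sums of local terms become slow near maximal entanglement~\cite{PC24}; a remedy by adaptive dynamics is given in~\cite{PC24b}. The cascade is also stable under perturbation. If $\rho'$ is a steady state of a generator $\cL+\cL'$, then $\Phi_n\rho'-\rho'=-\cL'\rho'/\gamma$. Telescoping and~\eqref{deadbeat} give $\|\rho'-\ket\psi\bra\psi\|_1\le n\|\cL'\rho'\|_1/\gamma$.
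\end{rmk}

\section{Illustrative Example}\label{example}
We apply the theory to the GHZ state of $n\ge4$ qubits,
\begin{align*}
\psi=\tfrac{1}{\sqrt2}\big(\ket{0\cdots0}+\ket{1\cdots1}\big).
\end{align*}
For $0<k<n$, the space $\cA_k$ is spanned by $\ket{0\cdots0}$ and $\ket{1\cdots1}$, and we identify it with $\C^2$.

Scattering matrices with scalar entries cannot generate this state, however many channels are used. In that case~\eqref{series} makes every $L_a$ a sum of one-qubit operators, and $\psi$ must be an eigenvector of it. Flipping one qubit of $\ket{0\cdots0}$ or $\ket{1\cdots1}$ gives $2n$ distinct basis vectors, so all the one-qubit operators are diagonal. Then $\cL I=0$, and the maximally mixed state is steady as well. Two realizations with operator-valued scattering follow.

\begin{real}
This realization has two channels, one fewer than Theorem~\ref{upper} provides. All Hamiltonians are zero. The first node, the nodes $1<k<n$, and the last node have, respectively,
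\begin{equation*}
\left\{\begin{aligned}
S&=I_2, & L&=(\sigma^x_1,\ \sigma^z_1)^{\top},\\
S&=I_2\otimes\sigma^x_k, & L&=(0,\ \sigma^z_k-\sigma^x_k\sigma^z_k)^{\top},\\
S&=I_2\otimes\sigma^y_n, & L&=(i\sigma^z_n,\ -i\sigma^x_n)^{\top}.
\end{aligned}\right.
\end{equation*}
We claim that the restricted column is $(I,\sigma^x,\sigma^z,-I)^{\top}$ at every cut $0<k<n$. This is clear for $k=1$. Assume it at cut $k-1$, and write $\bar\sigma^x,\bar\sigma^z$ for the Pauli matrices on $\cA_{k-1}$. For $k<n$, equation~\eqref{series} gives, on $\cA_{k-1}\otimes\C^2$,
\begin{align*}
L_1&=\bar\sigma^x\sigma^x_k,\qquad L_2=\sigma^z_k+\sigma^x_k(\bar\sigma^z-\sigma^z_k),\\
K&=-2I-\sigma^x_k+(\sigma^z_k-\sigma^z_k\sigma^x_k)\bar\sigma^z .
\end{align*}
For $v\in\cA_k$ we have $\bar\sigma^zv=\sigma^z_kv$, which proves the claim. For nonzero $v$ orthogonal to $\cA_k$ we have $\bar\sigma^zv=-\sigma^z_kv$, and $L_2v$ has the nonzero component $-2\sigma^x_k\sigma^z_kv$ in $\cA_k$.

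At the last node, put $P_x=\bar\sigma^x\sigma^x_n$ and $P_z=\bar\sigma^z\sigma^z_n$. Then
\begin{align*}
L_1&=i\sigma^z_n(I-P_x),\qquad L_2=-i\sigma^x_n(I-P_z),\\
K&=P_x+P_z-2I .
\end{align*}
All three operators annihilate $\psi$, the joint $+1$ eigenvector of $P_x$ and $P_z$. The operator $L_1$ changes $P_x=-1$ to $P_x=1$ and preserves $P_z$, and $L_2$ does the same with $x$ and $z$ exchanged. So for nonzero $v\perp\psi$, one of $L_1v$, $L_2v$, $L_1L_2v$ overlaps $\psi$. Every node thus has the property in Lemma~\ref{node}(b). The induction in the proof of Theorem~\ref{upper} shows that the cascade generates $\psi$.
\end{real}

\begin{real}
This realization follows Theorem~\ref{fast}. It has eight channels, labeled by three bits $a,s,b$. Take $e=(\ket{0,0,0}+\ket{0,0,1})/\sqrt2$. With $h$ the bit of the node and $1<k<n$, equation~\eqref{Sk} is satisfied by the permutations
\begin{equation*}
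\left\{\begin{aligned}
S_1\ket{a,s,b}\ket h&=\ket{h,s,b}\ket{a\oplus b},\\
S_k\ket{a,s,b}\ket h&=\ket{a,a\oplus h,b}\ket{s\oplus b},\\
S_n\ket{a,s,b}\ket h&=\ket{a,a\oplus h,s}\ket{b}.
\end{aligned}\right.
\end{equation*}
The bit $a$ carries the old state away, $b$ lays down the new one, and $s$ records a mismatch. After $n$ photons have passed, the qubits are exactly in the GHZ state.
\end{real}

\begin{rmk}
One channel is not enough, so $m(\psi)=2$. Suppose otherwise. Both $T_2$ and $T_3$ are the projection $\Delta$ onto diagonal matrices, so~\eqref{intertwine} gives $\Delta\cL_2=\Delta\cL_2\Delta=\cL_2\Delta$. Since $\cL_2I=0$, the coupling operator at cut $2$ is normal. It equals $cI+M$, where $M=\lambda\,u\cdot\sigma$ and $u$ is a real unit vector.

On Bloch vectors, the symmetric part of $\cL_2$ is $-2|\lambda|^2(I-uu^{\top})$. This part and the antisymmetric part both commute with $\Delta$. As $\cL_2\sigma^z\ne0$, it follows that $\lambda\neq0$ and $u_z=0$. So $M$ is off-diagonal and invertible.

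Let $S$ and $L$ belong to node $3$, and put $L'=L+cS$. The coupling operator $I\otimes L'+M\otimes S$ preserves $\cA_3$. So $L'$ is diagonal and $S$ is off-diagonal. By~\eqref{series}, the operator $K$ of the first three nodes has the form $A\otimes I+I\otimes B-M\otimes L'^{\dagger}S$ on $\cA_2\otimes\C^2$. It also preserves $\cA_3$, so $A$ and $B$ are diagonal. Both operators therefore commute with $\sigma^z\otimes\sigma^z$. Its $-1$ eigenspace supports a second steady state, contrary to Lemma~\ref{nec}.
\end{rmk}

\section{CONCLUSIONS}
A cascade with operator-valued scattering can generate every pure state of finite-dimensional nodes. Among states with Schmidt ranks at most $D$, the worst case needs exactly $D^2$ channels, and almost every sufficiently long matrix product state needs exactly $D^2-1$. For $d$-level nodes, $dD^2$ channels give convergence in linear time. Thus one-way fields of a fixed width can maintain any matrix product state of bounded bond dimension over arbitrarily many lossless links.

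The lower bounds concern exact generation without auxiliary systems. They do not cover approximate generation, or nodes with additional memories whose steady state is mixed or entangled. We have not optimized the length threshold $D^8$, and the number of channels needed by typical short chains remains open. For structured states, the relations~\eqref{intertwine} offer a way to determine this number, as the GHZ example shows.

\end{document}
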